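# The Additive Mechanism for Locally Private Voting: Usefulness and Soundness from One Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy lets a group tally ranked ballots without trusting the counter. The main result of Wang et al. (2019) is that their additive mechanism is private and unbiased for every positional voting rule, with explicit estimation error and manipulation risks. For Borda voting with $d$ candidates, $n$ voters and budget $\epsilon=O(1)$, the mean squared error is $O(\frac{d^4}{n\epsilon^2})$ and the maximum magnitude risk is $O(\frac{d^2}{n\epsilon})$.

This note gives a shorter proof for the same mechanism, with the same constants. After the scores are shifted by one number, unbiasedness follows from a symmetry, and no inclusion probability has to be computed. All outputs have the same length, so the error is a difference of two squared lengths. The argument gives the exact error for every subset size, whereas the original error analysis treats size one.

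**Keywords:** local differential privacy, positional voting, unbiased estimation, survey sampling

## 1 Introduction

Many collective decisions are made by converting rankings into points and adding the points up. Under the Borda rule with four candidates, a voter who ranks $A_1\succ A_2\succ A_3\succ A_4$ contributes the scored vote $v=(3,2,1,0)$. When rankings are sensitive, the voter sends a randomized view $\tilde v$ instead. The view should hide the vote (*indistinguishability*), estimate it accurately (*usefulness*), and have limited influence on the tally (*soundness*).

Wang et al. [1] meet these requirements with the *additive mechanism*, which reports a set of $k$ candidates with probability affine in the set's total score. We take their main theorem to be the full set of guarantees for this mechanism: privacy, unbiasedness, mean squared error and manipulation risks [1, Theorem 6.2, Lemma 6.3, Theorems 6.4 and 6.5]. Their Laplace and weighted sampling mechanisms have weaker Borda bounds and play no part in it.

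### 1.1 Shifted Scores

The headline bounds use $k=1$, where the argument is as follows. Add to every score the constant $c$ that makes the largest score exactly $e^\epsilon$ times the smallest. Call the resulting positive vector $x$ and its total $Z$. Draw one candidate $J$ with probability $x_J/Z$. Any two such probabilities are within a factor $e^\epsilon$, which gives privacy. The vector $Z\mathbf e_J$ has mean $x$ and length $Z$. After subtracting $c$ again, it is therefore an unbiased view of $v$ with mean squared error $Z^2-|x|_2^2$. This is the error formula of [1].

For larger $k$, the output distribution is a weighted combination of the uniform distributions on the sets containing a fixed candidate $j$, as in Table 1. We replace $\mathbf e_J$ by a vector of constant length that averages to $\mathbf e_j$ on each such family. Only linearity is used, so negative weights do no harm.

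**Table 1: Output probabilities for $v=(3,2,1,0)$, $k=2$, $e^\epsilon=9$. Here $c=-1/4$ and $Z=5$.**

| sets containing | weight $x_j/Z$ | {1,2} | {1,3} | {1,4} | {2,3} | {2,4} | {3,4} |
|---|---|---|---|---|---|---|---|
| $A_1$ | 11/20 | 1/3 | 1/3 | 1/3 | 0 | 0 | 0 |
| $A_2$ | 7/20 | 1/3 | 0 | 0 | 1/3 | 1/3 | 0 |
| $A_3$ | 3/20 | 0 | 1/3 | 0 | 1/3 | 0 | 1/3 |
| $A_4$ | −1/20 | 0 | 0 | 1/3 | 0 | 1/3 | 1/3 |
| weighted sum | | 9/30 | 7/30 | 5/30 | 5/30 | 3/30 | 1/30 |

### 1.2 Our Contributions

I. We prove all four guarantees directly from the definition of the mechanism (in Section 4). No external result is invoked.

II. The same proof gives the exact error for every $k$ (in Section 4.2). For Borda voting, it shows that $k=1$ is an optimal subset size.

III. Two by-products are independent of the main proof. We correct an asymptotic remark of [1] about the domain diameter (in Section 5.2), and we replace its recursive $O(dk)$ sampler by an $O(d)$ one (in Appendix B).

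## 2 Related Work

### 2.1 Local Private Data Aggregation

The mechanism, the metrics and the theorem are due to Wang et al. [1], and theirs is the only earlier proof we have seen. A later journal article [2] continues this line of work. Its text was not available to us, so our comparisons refer to [1]. Other studies of private voting have different targets, such as Kemeny rankings [3] and the margin needed to identify a winner [4].

For plurality voting, the additive mechanism becomes the subset selection mechanism [5, 6]. Reading off the error from outputs of constant length is a familiar step in private mean estimation on the sphere (e.g., in [7, 8]), and we borrow it.

### 2.2 Unequal Probability Sampling

Selecting a set with probability proportional to its total size is a classical survey design, due to Lahiri [9], Midzuno [10] and Sen [11]. The Midzuno–Sen scheme draws one unit in proportion to its size and completes the sample uniformly. The decomposition in Table 1 is their idea, used here with signed sizes. Naiman and Torcaso [12] also study sampling schemes with affine probabilities. Our sampler uses the circle averaging of Katona [13].

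What this note adds is the identification of the additive mechanism with such a design, and the resulting proof.

## 3 Preliminaries

We use the model and metrics of [1]. Table 2 collects the notation.

**Table 2: Notation.**

| Notation | Description |
|---|---|
| $d,\ n,\ k$ | Numbers of candidates, voters and reported candidates |
| $t$ | $e^\epsilon$, where $\epsilon>0$ is the privacy budget |
| $S$ | A $k$-element subset of $\{1,\dots,d\}$ |
| $u(S)$ | $\sum_{j\in S}u_j$, for a vector $u$ |
| $N$ | $\binom{d-1}{k-1}=\frac kd\binom dk$, the number of sets $S$ containing a given candidate |
| $\mathbf e_j,\ \mathbf 1$ | The $j$-th unit vector and the all-ones vector |

### 3.1 Positional Voting

A rule is a real score vector $\mathbf w$ with $w_1\ge\dots\ge w_d$, and a scored vote $v$ is a permutation of $\mathbf w$. The Borda rule has $w_j=d-j$. Let $W$ be the sum of all scores, and let $M$ and $m$ be the sums of the $k$ largest and the $k$ smallest scores.

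We assume $w_1>w_d$ and $1\le k\le d-1$. These conditions are equivalent to $M>m$, without which the mechanism is undefined.

### 3.2 Local Differential Privacy

**Definition 3.1 ($\epsilon$-LDP).** A mechanism $v\mapsto\tilde v$ is $\epsilon$-LDP if $\Pr[\tilde v\in E\mid v]\le e^\epsilon\Pr[\tilde v\in E\mid v']$ for all votes $v,v'$ and all events $E$.

### 3.3 Aggregation Model

The votes $v^{(1)},\dots,v^{(n)}$ are fixed and are randomized independently. The counter estimates $\theta=\frac1n\sum_i v^{(i)}$ by $\tilde\theta=\frac1n\sum_i\tilde v^{(i)}$.

### 3.4 Performance Metrics

Usefulness is measured by $\mathrm{err}_{\rm MSE}=\mathbb E|\tilde\theta-\theta|_2^2$. Soundness is measured by the maximum magnitude, the expected magnitude and the domain diameter, with maxima taken over all possible views:

$$\mathrm{risk}_{\rm MM}=\max\frac{|\tilde v|_1}{n},\qquad \mathrm{risk}_{\rm EM}=\mathbb E\frac{|\tilde v|_1}{n},\qquad \mathrm{risk}_{\rm DD}=\max|\tilde v-\tilde v'|_1 .$$

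## 4 Additive Mechanism

### 4.1 Design

We start from the original constants, so that every statement below concerns exactly the mechanism of [1].

**Definition 4.1 (Additive mechanism [1]).** On input $v$, draw $S$ with probability

$$\Pr[S\mid v]=\frac1\Phi\Big(1+(t-1)\frac{v(S)-m}{M-m}\Big),\qquad \Phi=\binom dk\frac{\frac kd(t-1)W+M-tm}{M-m},$$

and output the view $\tilde v_j=a_k[j\in S]-b_k$, where

$$a_k=\frac{d-1}{d-k}\Big(W+\frac dk\cdot\frac{M-tm}{t-1}\Big),\qquad b_k=\frac{d-1}{d-k}\Big(\frac{k-1}{d-1}W+\frac{M-tm}{t-1}\Big).$$

(The factor $k/d$ in $\Phi$ is misprinted as $k/n$ in [1, Definition 6.1]. The proofs there use $k/d$.)

Define the shift, the shifted vote and its total by

$$c=\frac{M-tm}{k(t-1)},\qquad x=v+c\mathbf 1,\qquad Z=\sum_jx_j=W+dc.$$

Neither $c$ nor $Z$ depends on the vote. Let $y^S$ be the vector equal to $1$ on $S$ and to $-\frac{k-1}{d-k}$ elsewhere. Its coordinates sum to $1$.

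**Lemma 4.2.** *Let $L=\frac{M-m}{t-1}>0$. Then $L\le x(S)\le tL$ for all $v$ and $S$. Moreover $Z>0$, and*

$$\Pr[S\mid v]=\frac{x(S)}{NZ},\qquad \tilde v=Zy^S-c\mathbf 1. \tag{1}$$

*Proof.* The sum $x(S)$ lies between $m+kc=L$ and $M+kc=tL$. Its average over all $S$ is $kZ/d$, so $Z>0$. Substituting $M-tm=(t-1)kc$ in Definition 4.1 gives

$$\Pr[S\mid v]=\frac{x(S)}{L\Phi},\qquad \Phi=\frac{NZ}{L},\qquad a_k=\frac{d-1}{d-k}Z,\qquad b_k=\frac{k-1}{d-k}Z+c,$$

which is (1). ∎

Privacy and unbiasedness now follow by exchanging two sums.

**Theorem 4.3.** *For each $v$, the numbers $\Pr[S\mid v]$ form a probability distribution, and the map $v\mapsto\tilde v$ is $\epsilon$-LDP.*

*Proof.* They sum to $1$ because $\sum_Sx(S)=\sum_jx_jN=NZ$. For every vote they lie in the same interval $[\frac L{NZ},\frac{tL}{NZ}]$, so they are positive and any ratio of two of them is at most $t=e^\epsilon$. The view is a function of $S$ alone. ∎

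**Lemma 4.4.** *For every vote $v$, we have $\mathbb E[\tilde v]=v$.*

*Proof.* Average $y^S$ over the $N$ sets containing $j$. The $j$-th coordinate of the average is $1$. The other coordinates therefore sum to $0$, and they are equal by symmetry. So the average is $\mathbf e_j$, and

$$\mathbb E[Zy^S]=\frac1N\sum_Sx(S)\,y^S=\sum_jx_j\cdot\frac1N\sum_{S\ni j}y^S=\sum_jx_j\mathbf e_j=x.$$

Subtract $c\mathbf 1$ from both sides. ∎

### 4.2 Usefulness Analyses

The next theorem gives the error for all subset sizes. Its case $k=1$ is the bound of [1, Theorem 6.4], which is proved there for that choice of $k$.

**Theorem 4.5.** *For every $k$ and every profile of votes,*

$$\mathrm{err}_{\rm MSE}=\frac1n\Big[\Big(k+\frac{(k-1)^2}{d-k}\Big)Z^2-\sum_j(w_j+c)^2\Big]. \tag{2}$$

*In particular, for $k=1$ and $\hat w_j=(e^\epsilon-1)w_j-e^\epsilon w_d+w_1$,*

$$\mathrm{err}_{\rm MSE}=\frac{(\sum_j\hat w_j)^2-\sum_j\hat w_j^2}{n(e^\epsilon-1)^2}.$$

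*Proof.* Since $Zy^S$ has mean $x$,

$$\mathbb E|\tilde v-v|_2^2=\mathbb E|Zy^S-x|_2^2=Z^2\,\mathbb E|y^S|_2^2-|x|_2^2 .$$

Here $|y^S|_2^2=k+\frac{(k-1)^2}{d-k}$ for every $S$, and $|x|_2^2=\sum_j(w_j+c)^2$ for every $v$. Averaging $n$ independent unbiased views divides this common variance by $n$. When $k=1$, we have $w_j+c=\hat w_j/(e^\epsilon-1)$. ∎

For Borda voting with $k=1$ and $\epsilon=O(1)$, we have $c=\frac{d-1}{t-1}\le\frac d\epsilon$ and $Z=\binom d2+dc=O(\frac{d^2}\epsilon)$. Hence

$$\mathrm{err}_{\rm MSE}\le \frac{Z^2}n=O\Big(\frac{d^4}{n\epsilon^2}\Big).$$

### 4.3 Soundness Analyses

The risks depend only on the shape of a view. The count is the one in [1], with the diameter stated exactly.

**Theorem 4.6.** *For every $k$,*

$$\mathrm{risk}_{\rm MM}=\mathrm{risk}_{\rm EM}=\frac{k|a_k-b_k|+(d-k)|b_k|}{n},\qquad \mathrm{risk}_{\rm DD}=2\min(k,d-k)\,|a_k|\le 2k|a_k|.$$

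*Proof.* Every view has $k$ entries $a_k-b_k$ and $d-k$ entries $-b_k$. The views of $S$ and $S'$ differ by $|a_k|$ on the symmetric difference of the two sets and agree elsewhere. The largest possible symmetric difference has $2\min(k,d-k)$ elements. ∎

For Borda voting with $k=1$, we have $a_1=Z$ and $b_1=c$, with $0<dc\le Z$. For $\epsilon=O(1)$ this gives

$$\mathrm{risk}_{\rm MM}=\mathrm{risk}_{\rm EM}\le\frac{2Z}n=O\Big(\frac{d^2}{n\epsilon}\Big),\qquad \mathrm{risk}_{\rm DD}=2Z=O\Big(\frac{d^2}\epsilon\Big).$$

This completes the proof of the main theorem.

## 5 Discussion

### 5.1 Symmetry vs. Counting

The proof in [1] is also elementary, and its main work is the computation of $\Pr[j\in S\mid v]$. It separates candidate $j$ from the others, counts the sets through one candidate and through two, divides by $\Phi$, and inverts the resulting affine function of $v_j$. It then sets $k=1$ and adds up $d$ Bernoulli variances.

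The present proof needs no inclusion probability, pair count or inversion. Their place is taken by the remark in Lemma 4.4 that equal numbers with sum zero are zero. The coordinate variances are replaced by the length of one vector, which is why general $k$ takes no extra work. The original constants are handled once, in Lemma 4.2, and only to confirm that (1) is the same mechanism. The privacy ratio and the risk count were already short in [1] and are essentially unchanged.

### 5.2 Soundness vs. Indistinguishability

The text before [1, Theorem 6.5] gives the Borda domain diameter as $O(d/\epsilon)$, whereas Section 4.3 gives $O(d^2/\epsilon)$. The smaller order is a slip that does not affect the theorem itself. In fact no unbiased $\epsilon$-LDP mechanism attains it.

To see this, take such a mechanism with bounded output domain, and let $P,P'$ be its output distributions on votes $v,v'$. Privacy gives $P=e^{-\epsilon}P'+(1-e^{-\epsilon})Q$ for some distribution $Q$ on the domain. If $q$ is the mean of $Q$, then $v-v'=(1-e^{-\epsilon})(q-v')$. Both $q$ and $v'$ are means of distributions on the domain, so $|v-v'|_1\le\epsilon\cdot\mathrm{risk}_{\rm DD}$. Two opposite Borda votes are at distance $\sum_j|d+1-2j|=\lfloor d^2/2\rfloor$. Hence $\mathrm{risk}_{\rm DD}\ge\lfloor d^2/2\rfloor/\epsilon$, and the order in Section 4.3 is optimal.

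## 6 Conclusion

After a shift of the scores, the additive mechanism samples a set in proportion to its total. The choice of shift gives privacy, the symmetry among the sets containing one candidate gives unbiasedness, and the constant length of the views gives the error. This recovers the guarantees of Wang et al. for all positional rules and extends their error formula to all subset sizes.

## References

[1] S. Wang, J. Du, W. Yang, X. Diao, Z. Liu, Y. Nie, L. Huang, H. Xu. Aggregating votes with local differential privacy: Usefulness, soundness vs. indistinguishability. arXiv:1908.04920, 2019.

[2] S. Wang et al. Analyzing preference data with local privacy: Optimal utility and enhanced robustness. *IEEE Trans. Knowl. Data Eng.*, 2023.

[3] D. Alabi, B. Ghazi, R. Kumar, P. Manurangsi. Private rank aggregation in central and local models. *AAAI*, 2022.

[4] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

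[5] S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.

[6] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory* 64(8), 2018.

[7] J. C. Duchi, M. I. Jordan, M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113(521), 2018.

[8] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[9] D. B. Lahiri. A method of sample selection providing unbiased ratio estimates. *Bull. Int. Statist. Inst.* 33, 1951.

[10] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3, 1952.

[11] A. R. Sen. On the estimate of the variance in sampling with varying probabilities. *J. Indian Soc. Agric. Statist.* 5, 1953.

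[12] D. Q. Naiman, F. Torcaso. To replace or not to replace in finite population sampling. arXiv:1606.01782, 2016.

[13] G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Combin. Theory Ser. B* 13, 1972.

## Appendices

### A. Borda error for every subset size

Let $\gamma=\frac{t+1}{t-1}$. The Borda rule has $m=\binom k2$ and $M-m=k(d-k)$, so

$$c=\frac{d-k}{t-1}-\frac{k-1}2,\qquad Z=\frac{\gamma\, d(d-k)}2,\qquad \sum_j(w_j+c)^2=\frac{Z^2}d+\frac{d(d^2-1)}{12}.$$

Since $k+\frac{(k-1)^2}{d-k}-\frac1d=\frac{k(d-1)^2}{d(d-k)}$, formula (2) becomes

$$\mathrm{err}_{\rm MSE}=\frac{\gamma^2\,d(d-1)^2\,k(d-k)}{4n}-\frac{d(d^2-1)}{12n}.$$

The minimum is attained exactly at $k=1$ and $k=d-1$. In particular, the bound of [1, Theorem 6.4] fails for the other subset sizes. It must be read as a statement about $k=1$, or about the best $k$.

### B. Algorithm for the additive mechanism

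**Algorithm 1.** On input $v$:

1. Place the candidates on $d$ numbered positions of a circle, in uniformly random order.
2. For $r=1,\dots,d$, let $S_r$ be the set of $k$ consecutive candidates starting at position $r$.
3. Choose $r$ with probability $x(S_r)/(kZ)$, and return $Zy^{S_r}-c\mathbf 1$.

**Lemma B.1.** *Algorithm 1 implements Definition 4.1 with $O(d)$ arithmetic operations and random draws.*

*Proof.* The probabilities in step 3 are positive by Lemma 4.2. They sum to $1$ because each candidate lies in exactly $k$ of the sets $S_r$. For each fixed $r$, the set $S_r$ is uniformly distributed. A given set $S$ is therefore selected with probability

$$d\cdot\binom dk^{-1}\cdot\frac{x(S)}{kZ}=\frac{x(S)}{NZ},$$

as in (1). The shuffle takes $O(d)$ steps, and $x(S_{r+1})$ is obtained from $x(S_r)$ by one addition and one subtraction. ∎
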